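# Reduced Bias Tail Index and Quantile Estimators Beyond Hall's Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced bias tail index and quantile estimators that keep the asymptotic variance of the Hill estimator have been developed for models whose second order rate function is a power, $A(t)\sim\gamma\beta t^\rho$ with $\rho<0$. We construct one pair of estimators that has this property whenever the second order condition holds with $\rho\le 0$ and $A$ is asymptotically equivalent to some unknown logarithmico-exponential function. This covers Hall's class, without a third order condition, and models with $\rho=0$, such as the log-gamma. For each such model the leading bias is removed in mean square, along every intermediate sequence of levels and, for log-quantiles, uniformly over all probabilities beyond the threshold. For those with $\rho=0$, a data-driven level gives faster convergence than the Hill estimator has at any deterministic intermediate level. The results extend to larger classes, indexed by a modulus of regularity of $A$, and we determine exactly which unions of these classes admit such a correction of the Hill estimator. We also show that for $\rho=0$ the second order condition alone is not enough.

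**AMS subject classification:** Primary 62G32; Secondary 62G20, 62E20.

**Keywords and phrases:** Heavy tails, high quantiles, bias reduction, null second order parameter.

## 1 Introduction.

A positive measurable function $g$ is regularly varying with index $\alpha$, written $g\in\mathcal R_\alpha$, if $g(tx)/g(t)\to x^\alpha$ as $t\to\infty$, for every $x>0$. Let $X_1,\dots,X_n$ be independent with distribution function $F$, and put $U(t)=\inf\{x:F(x)\ge 1-1/t\}$. We consider heavy tails, $U\in\mathcal R_\gamma$ with $\gamma>0$, and we want to estimate the tail index $\gamma$ and the high quantile $\chi_p=U(1/p)$. We assume that $X_i\ge1$. This can be arranged, without changing the tail, by passing to $\max(X_i,1)$.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. A sequence of levels $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. With

$$t_k=\frac{n+1}{k+1},\qquad c=c_{p,k}=\frac1{p\,t_k},$$

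the estimators of Hill (1975) and Weissman (1978) are

$$H_k=\frac1k\sum_{i=1}^k\ln\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \widehat\chi_{p,k}=X_{n-k,n}\,c^{H_k}. \tag{1.1}$$

Their bias is governed by the second order condition. It asks for $\rho\le0$ and a function $A(t)\to0$, of constant sign for large $t$, such that $\Delta(t,u):=\ln U(te^u)-\ln U(t)-\gamma u$ satisfies

$$\lim_{t\to\infty}\frac{\Delta(t,u)}{A(t)}=\phi(u):=\int_0^ue^{\rho v}\,dv,\qquad u\in\mathbb R. \tag{1.2}$$

Then $|A|\in\mathcal R_\rho$ and the convergence is locally uniform (de Haan and Ferreira, 2006, Appendix B). The Hill estimator has asymptotic variance $\gamma^2/k$ and bias $A(n/k)/(1-\rho)$.

Beirlant, Figueiredo, Gomes and Vandewalle (2008, Proposition 3.2 and Theorem 4.1) remove this bias without increasing the variance. For their estimators, both $\sqrt k(\widehat\gamma-\gamma)$ and $(\sqrt k/\ln c)(\widehat\chi/\chi_p-1)$ converge to $N(0,\gamma^2)$. They work in Hall's class, where $A(t)=\gamma\beta t^\rho$ with $\rho<0$. They need a consistent $\widehat\beta$ and an estimator $\widehat\rho$ with $(\widehat\rho-\rho)\ln(n/k)=o_p(1)$, which they obtain from a third order expansion. They also require that $\sqrt kA(n/k)$ have a finite limit, that $c\to\infty$ and that $\ln c=o(\sqrt k)$.

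Closely related results are due to Caeiro *et al.* (2005), Gomes and Pestana (2007), Gomes *et al.* (2008) and Caeiro and Gomes (2008). Later work analyses the remaining bias under third order conditions (Caeiro *et al.*, 2009; Henriques-Rodrigues *et al.*, 2026), or gives confidence sets when the bias is a power with unknown exponent (Zhou, 2026). All these results need $\rho<0$. They leave out the models in which the bias decays most slowly, for instance the product of two independent Pareto variables with the same index.

Our aim is to obtain the same property when the form of $A$ is unknown and $\rho=0$ is allowed. In section 2 we define a class of models that contains every logarithmico-exponential rate, and we estimate the whole bias function from the Hill plot. Sections 3 and 4 treat the tail index and the quantiles in this class. The main result, Theorem 4.1, is an expansion in mean square, valid for every intermediate $k$ and uniformly in $c\ge1$. Section 5 shows that some regularity of $A$ is indispensable, and that our way of quantifying it is sharp.

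## 2 The second order framework and an estimator of the bias function

### 2.1 A class of rate functions

We measure $t$ on the very slow scale

$$s(t)=\ln t\quad(1\le t\le e),\qquad s(t)=1+s(\ln t)\quad(t>e).$$

This is a $C^1$ increasing bijection from $[1,\infty)$ onto $[0,\infty)$. Away from the junction points, $\ell(t)=-d\ln s'(t)/d\ln t$ equals $1$ on $(1,e)$ and satisfies $\ell(t)=1+\ell(\ln t)/\ln t$ for $t>e$. By induction,

$$\Big|\frac{d\ln s'(t)}{d\ln t}\Big|\le2. \tag{2.1}$$

A *modulus* is a non-increasing function $\omega$ on $[0,\infty)$ with $\omega(y)\ge 1/(1+y)$ and $\omega(y)\to0$. It may tend to zero arbitrarily slowly. The smallest modulus is $\omega_0(y)=1/(1+y)$.

**Definition 2.1.** We write $F\in\mathcal T(\omega)$ if (1.2) holds for some $\gamma>0$ and $\rho\le0$, and there is a $C^1$ function $\psi$ on a half-line, with $\psi'>0$ and $\psi(\infty)=\infty$, such that

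$$\frac{|A(t)|}{1-\rho}\sim e^{-h(t)},\quad h:=\psi^{-1}\circ s,\qquad\text{and}\qquad \sup_{0\le u\le1}\Big|\ln\frac{\psi'(y+u)}{\psi'(y)}\Big|=O(\omega(y)). \tag{2.2}$$

The definition involves $A$ only up to asymptotic equivalence. It imposes no rate of convergence in (1.2) and no smoothness on $F$.

An *L-function*, or logarithmico-exponential function, is a real function on a half-line built from $t$ and real constants by finitely many arithmetic operations, exponentials and logarithms. We use three facts from Hardy (1924). Derivatives of L-functions are L-functions. Every L-function is eventually monotone and of constant sign. An L-function that tends to infinity eventually exceeds some iterated logarithm.

**Proposition 2.1.** *Assume (1.2).*

*(a) If $A$ is asymptotically equivalent to an L-function, then $F\in\mathcal T(\omega_0)$.*

*(b) If $\rho<0$, then $F\in\mathcal T(\omega)$ for some modulus $\omega$ depending on $F$.*

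*Proof.* (a) We can take for $h$ an L-function tending to infinity, and put $\psi=s\circ h^{-1}$. Let $g\le h$ be an iterated logarithm. For large $t$, $s(t)-s(g(t))$ is constant. Regard $g$ as a function of $y=h(t)$ and put $f=dg/dy>0$, so that $\psi'(y)=s'(g)f$.

Both $d\ln g/d\ln y$ and $d\ln f/d\ln y$ are L-functions of $t$, so they have limits in $[-\infty,\infty]$. The first limit lies in $[0,1]$, because $g$ increases and $g\le y$. The second lies in $[-1,0]$: a positive limit would contradict $g\le y$, and a limit below $-1$ would make $g$ bounded. By (2.1), $\ln\psi'$ is therefore a Lipschitz function of $\ln y$ for large $y$. This gives (2.2) with $\omega_0$.

(b) The representation theorem for regularly varying functions provides $h\in C^1$ with $th'(t)\to-\rho$. At $y=h(t)$,

$$\psi'(y)=\frac{s'(\ln t)}{t\,h'(t)}. \tag{2.3}$$

When $y$ increases by at most one, $\ln t$ increases by $O(1)$. By (2.1), the supremum in (2.2) tends to zero, so it is eventually bounded by a modulus. □

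Thus $\mathcal T(\omega_0)$ contains Hall's class. It also contains the models with $A(t)$ equivalent to a multiple of $t^\rho(\ln t)^\alpha$, $(\ln t)^{-\alpha}$, $\exp\{-(\ln t)^\alpha\}$ or $1/\ln\ln t$, for any admissible exponents. If $\ln X$ has a gamma distribution with scale $\gamma$ and shape $\alpha\ne1$, then $\rho=0$ and $A(t)\sim\gamma(\alpha-1)/\ln t$.

### 2.2 The bias function and the Hill plot

Define the bias function

$$b(t)=\int_0^\infty\Delta(t,u)\,e^{-u}\,du. \tag{2.4}$$

We may write $X_i=U(e^{E_i})$ with independent standard exponential $E_i$. By Rényi's representation, the variables $\xi_i=i(E_{n-i+1,n}-E_{n-i,n})$, with $E_{0,n}=0$, are again independent and standard exponential. Put

$$\bar\xi_j=\frac1j\sum_{i=1}^j\xi_i,\qquad D_j=E_{n-j,n}-\ln t_j=\sum_{i=j+1}^n\frac{\xi_i}i-\ln t_j,\qquad \nu_k=\gamma\max_{k\le j\le n}|\bar\xi_j-1|.$$

Note that $|ED_j|\le1/j$. The Marcinkiewicz–Zygmund inequality, and Doob's inequality for the reverse martingale $\bar\xi_j$, give for every $q\ge2$

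$$\|D_k\|_q+\|\nu_k\|_q\le C_q\,k^{-1/2}. \tag{2.5}$$

For intermediate $k$, the variables

$$P_k=\sqrt k\,(\bar\xi_k-1),\qquad B_k=\sqrt k\,D_k$$

are independent and asymptotically standard normal, with $EP_k=0$, $EP_k^2=1$ and $EB_k^2\to1$.

**Lemma 2.1.** *Let $F\in\mathcal T(\omega)$. Then $b(t)\sim A(t)/(1-\rho)$. For every intermediate sequence $k^-$ there are events $G_n$, with $P(G_n^c)=O((k^-)^{-3})$, on which the following holds. For $k^-\le j<n$ we have $|D_j|\le j^{-1/4}$ and $\nu_j\le\gamma j^{-1/4}$. Moreover, for every $T_n\to\infty$,*

$$H_j=\gamma\bar\xi_j+b(t_j)(1+o(1)), \tag{2.6}$$

*uniformly on $G_n$ and in all $j\ge k^-$ with $t_j\ge T_n$.*

*Proof.* For large $t$ we have $|\Delta(t,u)|\le2|A(t)|$ on $0\le u\le1$. By (2.2), we also have $|A(t')|\le2|A(t)|$ for $t'\ge t$. Adding unit increments gives $|\Delta(t,u)|\le4(1+u)|A(t)|$ for all $u\ge0$. Use this bound for large $u$, and local uniformity for bounded $u$. For each $\varepsilon>0$ and all large $t$, we get

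$$|\Delta(t,u)/A(t)-\phi(u)|\le\varepsilon(1+u^2),\qquad u\ge0. \tag{2.7}$$

Since $\int_0^\infty\phi(u)e^{-u}du=1/(1-\rho)$, the first claim follows.

For each $j$, the excesses $Z_{ij}=E_{n-i+1,n}-E_{n-j,n}$, $i\le j$, are distributed as an ordered standard exponential sample, and their average is $\bar\xi_j$. Let $G_n$ be the event that, for all $k^-\le j\le n$, the four quantities

$$D_j,\qquad\bar\xi_j-1,\qquad\frac1j\sum_{i\le j}\phi(Z_{ij})-\frac1{1-\rho},\qquad\frac1j\sum_{i\le j}Z_{ij}^2-2$$

are at most $j^{-1/4}$ in absolute value. Each has $L^{16}$ norm $O(j^{-1/2})$. Markov's inequality and a sum over $j$ give the bound on $P(G_n^c)$. Finally,

$$H_j-\gamma\bar\xi_j=\frac1j\sum_{i\le j}\Delta(t_je^{D_j},Z_{ij}).$$

On $G_n$ we have $A(t_je^{D_j})\sim A(t_j)$ uniformly in the stated range, so (2.7) yields (2.6). □

### 2.3 Estimation of the bias function

We record where the Hill plot leaves a sequence of shrinking bands around $H_k$. Exit times of the Hill plot at two thresholds were used by Drees and Kaufmann (1998) to select the level $k$. The idea of learning the bias at levels higher than $k$ is that of the papers cited in section 1. What we add is an extrapolation on the scale $s$, and a stopping rule that keeps this extrapolation short.

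Fix a modulus $\omega$ and a positive non-decreasing sequence $L_m$. Put $y_0=0$ and $y_m=L_1+\dots+L_m$. We require

$$L_m\to\infty,\qquad L_{m+1}/L_m\to1,\qquad L_m^2\,\omega(y_m/2)\to0. \tag{2.8}$$

These conditions imply $L_m=o(y_m)$. For $\omega_0$ we take $L_m=\ln(m+1)$, so that $e^{-y_m}=1/(m+1)!$. This one choice serves all the models in Proposition 2.1(a). For a general modulus one can take $L_1=1$ and $L_m=\min\{L_{m-1}+1,\max(1,\omega(m/2)^{-1/3})\}$.

Given $k$, define for $m\ge0$

$$J_m=\min\{j:\ k<j<n,\ |H_j-H_k|>e^{-y_m}\},\qquad S_m=s(t_{J_m}),$$

with $J_m=n$ if there is no such $j$. Then $0\le S_0\le S_1\le\dots<s(t_k)$. Let $M$ be the first $m\ge1$ for which

$$\text{(i)}\ \ s(t_k)-S_m\le2(S_m-S_{m-1})\qquad\text{or}\qquad\text{(ii)}\ \ e^{-y_{m+2}}<k^{-1/2}. \tag{2.9}$$

Rule (i) stops before the band width reaches the bias of $H_k$, and rule (ii) before it reaches its standard deviation. Our estimator of the bias function is

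$$\widehat b_k(t)=\operatorname{sgn}(H_{J_M}-H_k)\,\exp\Big\{-y_M-L_M\,\frac{s(t)-S_M}{S_M-S_{M-1}}\Big\}, \tag{2.10}$$

with $\widehat b_k\equiv0$ if $S_M=S_{M-1}$. In all cases $|\widehat b_k(t)|\le e^{-y_M}\le1$ for $t\ge t_k$. To describe its accuracy, write

$$\Lambda_k=\sup_{t\ge t_k}|\widehat b_k(t)-b(t)|,\qquad\delta_k=\max\{k^{-1/2},e^{-h(t_k)}\}.$$

For intermediate $k$, $\delta_k^2$ is of the exact order of $1/k+A^2(n/k)$.

**Proposition 2.2.** *Let $F\in\mathcal T(\omega)$, assume (2.8), and let $k^-\le k^+$ be intermediate sequences. There are constants $\varepsilon_n\to0$ such that, for large $n$, on the event $G_n$ of Lemma 2.1,*

$$\Lambda_k\le\varepsilon_n\,\delta_k\,\{1+(\nu_k/\delta_k)^3\}\qquad\text{for all }k^-\le k\le k^+. \tag{2.11}$$

*Consequently, $E\Lambda_k^2=o(\delta_k^2)$ for every intermediate sequence $k$.*

*Proof.* We work on $G_n$, with $n$ large. All $o(1)$ terms are uniform on $G_n$, in $k$, and in the indicated values of $m$. Let $\sigma$ be the eventual sign of $A$, so that $b(t)\sim\sigma e^{-h(t)}$.

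Choose integers $m_n\to\infty$ so slowly that, for all $k^-\le k\le k^+$,

$$3\psi(y_{m_n}+1)<s(t_k),\qquad\max\{\delta_k,\gamma k^{-1/4}\}\le e^{-y_{m_n+2}}. \tag{2.12}$$

Define

$$N'=\max\{m:\delta_k\le e^{-y_m-L_m/2}\},\qquad N=\max\{m\le N':\nu_k\le e^{-y_m-L_m/4}\}.$$

Since $\nu_k\le\gamma k^{-1/4}$, (2.12) gives $m_n<N\le N'$.

*Step 1: the exit times.* We claim that, for $m_n\le m\le N$,

$$h(t_{J_m})=y_m+o(1),\qquad\operatorname{sgn}(H_{J_m}-H_k)=\sigma. \tag{2.13}$$

Apply (2.6) with $T_n=h^{-1}(y_{m_n}-2)$. For $j\ge k$ with $t_j\ge T_n$,

$$H_j-H_k=\sigma e^{-h(t_j)}(1+o(1))+O(\delta_k+\nu_k).$$

Here $\delta_k+\nu_k\le2e^{-y_m-L_m/4}=o(e^{-y_m})$.

Fix $\eta\in(0,1)$. By the last display, the plot is inside the $m$-th band as long as $h(t_j)\ge y_m+\eta$. It is outside the band at every $j$ with $y_m-2\eta\le h(t_j)\le y_m-\eta$. Such a $j>k$ exists. Indeed, $h(t_k)\ge y_m+L_m/2$, and $h(t_j)-h(t_{j+1})\to0$ uniformly in our range, because $e^{-h}$ is regularly varying and $t_{j+1}/t_j\to1$. Hence $|h(t_{J_m})-y_m|\le2\eta$. The same display, at $j=J_m$, gives the sign.

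*Step 2: linearization.* Put $w_m=\psi'(y_m)$. For $|u|\le4L_m$, (2.2) gives $\ln\{\psi'(y_m+u)/w_m\}=O(L_m\,\omega(y_m/2))$. Integrating and using (2.8), we obtain for $m\ge m_n$

$$\psi(y_m+u)=\psi(y_m)+w_m(u+o(1)),\qquad\text{uniformly in }|u|\le4L_m. \tag{2.14}$$

Since $s=\psi\circ h$, it follows from (2.13) that, for $m_n<m\le N$,

$$S_m=\psi(y_m)+o(w_m),\qquad S_m-S_{m-1}=w_m(L_m+o(1)). \tag{2.15}$$

*Step 3: the stopping rule.* For $m\le m_n$, rule (i) would imply $s(t_k)\le3S_{m_n}\le3\psi(y_{m_n}+1)$. Thus (2.12) excludes both rules, and $M>m_n$.

Next we show that $N=N'$ implies $M\le N$. In that case $\delta_k>\exp(-y_N-\frac32L_{N+1})$. If $\delta_k=k^{-1/2}$, rule (ii) holds at $m=N$. Otherwise $h(t_k)<y_N+\frac32L_{N+1}$. Then (2.14) and (2.15) give $s(t_k)-S_N\le w_NL_N(\frac32+o(1))$, and rule (i) holds at $m=N$.

*Step 4: the case $M\le N$.* We first check that

$$\delta_k\ge e^{-y_M-3L_M}. \tag{2.16}$$

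If rule (ii) holds at $M$, this follows from $y_{M+2}=y_M+(2+o(1))L_M$. If rule (i) holds at $M$, it follows from

$$\psi(h(t_k))=s(t_k)\le\psi(y_M)+w_M(2L_M+o(1))<\psi(y_M+3L_M).$$

Now put $u=h(t)-y_M$, which is positive for $t\ge t_k$. For every $t$ with $0\le u\le4L_M$, (2.14) and (2.15) give

$$L_M\,\frac{s(t)-S_M}{S_M-S_{M-1}}=L_M\,\frac{u+o(1)}{L_M+o(1)}=u+o(1).$$

Thus $\widehat b_k(t)=\sigma e^{-h(t)}(1+o(1))$. If moreover $t\ge t_k$, then $e^{-h(t)}\le\delta_k$, and the error is $o(\delta_k)$. For $u>4L_M$, the monotonicity of $|\widehat b_k|$ and (2.16) give

$$|\widehat b_k(t)|+|b(t)|\le4e^{-y_M-4L_M}\le4e^{-L_M}\delta_k.$$

Hence $\Lambda_k=o(\delta_k)$.

*Step 5: the case $M>N$.* By Step 3, $m:=N+1\le N'$. Therefore $\nu_k>e^{-y_m-L_m/4}$ and $\delta_k\le e^{-y_m-L_m/2}$, so that $Q:=\nu_k/\delta_k\ge e^{L_m/4}$. For $t\ge t_k$,

$$|\widehat b_k(t)|\le e^{-y_m}\le\nu_ke^{L_m/4}\le\delta_kQ^2,\qquad|b(t)|\le2\delta_k.$$

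Hence $\Lambda_k\le3e^{-L_{m_n}/4}\delta_kQ^3$. This proves (2.11).

For the last statement take $k^-=k^+=k$. By (2.5), $E(\nu_k/\delta_k)^6=O(1)$. Outside $G_n$, an event of probability $O(k^{-3})$, $\Lambda_k$ is bounded. □

## 3 Reduced bias tail index estimation

For $\rho<0$, estimating the size of the bias at the level $k$ itself gives a null asymptotic bias with the larger variance $\gamma^2(1-\rho)^2/\rho^2$ (Gomes and Martins, 2002). This variance explodes as $\rho\to0$. Caeiro *et al.* (2005) and Beirlant *et al.* (2008) keep the variance $\gamma^2$ by subtracting an externally fitted power of $n/k$. We subtract (2.10) instead:

$$\widetilde\gamma_k=H_k-\widehat b_k(t_k). \tag{3.1}$$

**Proposition 3.1.** *Let $F\in\mathcal T(\omega)$ and assume (2.8). For every intermediate sequence $k$,*

$$\widetilde\gamma_k=\gamma+\frac{\gamma P_k}{\sqrt k}+R_k,\qquad ER_k^2=o\big(1/k+A^2(n/k)\big). \tag{3.2}$$

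*In particular, $\sqrt k(\widetilde\gamma_k-\gamma)\to N(0,\gamma^2)$ in distribution if $\sqrt kA(n/k)=O(1)$. For every intermediate $k$,*

$$\frac{E(\widetilde\gamma_k-\gamma)^2}{E(H_k-\gamma)^2}=\frac{\gamma^2}{\gamma^2+kA^2(n/k)/(1-\rho)^2}+o(1). \tag{3.3}$$

*Proof.* Since $U$ is non-decreasing, regularly varying and at least $1$, there is a constant $C$ with

$$|\ln U(t')-\ln U(t)|\le C(1+|\ln(t'/t)|),\qquad t,t'>1. \tag{3.4}$$

Hence $0\le H_k\le C(1+\bar\xi_k)$, and $R_k'=H_k-\gamma\bar\xi_k-b(t_k)$ is bounded in $L^4$. By Lemma 2.1 with $k^-=k$, we have $R'_k=o(\delta_k)$ uniformly on $G_n$. By the Cauchy–Schwarz inequality, the complement of $G_n$ contributes $O(k^{-3/2})$ to $E(R'_k)^2$. So $E(R'_k)^2=o(\delta_k^2)$.

As $|R_k|\le|R_k'|+\Lambda_k$, Proposition 2.2 gives (3.2). The two mean squared errors in (3.3) are then $\gamma^2/k+o(\delta_k^2)$ and $\gamma^2/k+b^2(t_k)+o(\delta_k^2)$. □

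When $\rho=0$ the rate of convergence itself improves, and the level can be chosen from the data. Put

$$K_1=\max\{k\le\sqrt n:\ \sqrt k\,|\widehat b_k(t_k)|\le1\},\qquad K_2=\max\{k\le\sqrt n:\ |\widehat b_k(t_k)|\le2/\sqrt{K_1}\}.$$

The first set contains $1$, and the second contains $K_1$.

**Proposition 3.2.** *Let $F\in\mathcal T(\omega)$ have $\rho=0$, and assume (2.8). For every deterministic intermediate sequence $k$,*

$$\widetilde\gamma_{K_2}-\gamma=o_p\Big(\sqrt{E(H_k-\gamma)^2}\Big).$$

*Proof.* Let $k_0$ be the largest $j\le\sqrt n$ with $\sqrt j\,e^{-h(t_j)}\le1$. Since $e^{-h}$ is slowly varying and tends to zero, we have $k_0\to\infty$, $k_0=n^{o(1)}$ and

$$e^{-h(t_{[uk_0]})}\sim k_0^{-1/2}\qquad\text{for each fixed }u>0. \tag{3.5}$$

By monotonicity, $\delta_k^2\ge(1+o(1))/k_0$ for every intermediate $k$. As $E(H_k-\gamma)^2$ is of the order of $\delta_k^2$, it suffices to prove that $\widetilde\gamma_{K_2}-\gamma=o_p(k_0^{-1/2})$.

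Uniformly in $k_0/2\le j\le\sqrt n$, (3.5) and (2.5) give $\delta_j\le2e^{-h(t_j)}$ and $\nu_j/\delta_j=O_p(1)$. By (2.6) and (2.11), uniformly in this range,

$$|\widehat b_j(t_j)|=e^{-h(t_j)}(1+o_p(1)),\qquad|\widetilde\gamma_j-\gamma|\le\nu_j+o_p(e^{-h(t_j)}).$$

The first relation and (3.5) give $K_1/k_0\to1$, and then $K_2/k_0\to\infty$, in probability. They also give $e^{-h(t_{K_2})}=O_p(k_0^{-1/2})$. Finally, for each fixed $u$ we have $\nu_{K_2}\le\nu_{[uk_0]}$ with probability tending to one. By (2.5), letting $u\to\infty$, $\nu_{K_2}=o_p(k_0^{-1/2})$. □

## 4 Reduced bias quantile estimation

### 4.1 Direct accommodation of the bias function

The function $b$ determines the error of Pareto extrapolation exactly, through a standard representation of Karamata type. Put $V(x)=\ln U(e^x)$ and $W(x)=e^x\int_x^\infty V(v)e^{-v}dv$. By (2.4), $W(x)-V(x)=\gamma+b(e^x)$. Also, $W$ is locally absolutely continuous, with $W'=W-V$ almost everywhere. Integration gives, for $c\ge1$,

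$$\ln\chi_p=\ln U(t_k)+\gamma\ln c+\int_{t_k}^{1/p}b(t)\,\frac{dt}t+b(t_k)-b(1/p). \tag{4.1}$$

We therefore define

$$\widetilde\chi_{p,k}=X_{n-k,n}\,c^{\widetilde\gamma_k}\exp\Big\{\int_{t_k}^{1/p}\widehat b_k(t)\,\frac{dt}t+\widehat b_k(t_k)-\widehat b_k(1/p)\Big\}. \tag{4.2}$$

If $\widehat b_k(t)$ is replaced by $\widehat\gamma\widehat\beta t^{\widehat\rho}/(1-\widehat\rho)$, the last factor becomes the correction of Matthys *et al.* (2004), in the form used by Beirlant *et al.* (2008).

### 4.2 Asymptotic behavior of the quantile estimator

**Theorem 4.1.** *Let $F\in\mathcal T(\omega)$ and assume (2.8). In particular, with $L_m=\ln(m+1)$, $F$ may be any model that satisfies (1.2) with $\rho\le0$ and with $A$ asymptotically equivalent to an L-function. Then, for every intermediate sequence $k$,*

$$\ln\frac{\widetilde\chi_{p,k}}{\chi_p}=\frac\gamma{\sqrt k}\,(P_k\ln c+B_k)+(1+\ln c)\,R_{p,k}, \tag{4.3}$$

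*where*

$$E\sup_{0<p\le1/t_k}R_{p,k}^2=o\big(1/k+A^2(n/k)\big).$$

*Consequently, uniformly in $0<p\le1/t_k$,*

$$E\ln^2\frac{\widetilde\chi_{p,k}}{\chi_p}=(1+\ln^2c)\Big\{\frac{\gamma^2}k+o\big(1/k+A^2(n/k)\big)\Big\}. \tag{4.4}$$

*If $\sqrt kA(n/k)=O(1)$, then for every sequence $0<p=p_n\le1/t_k$,*

$$\sqrt{\frac k{1+\ln^2c}}\ \ln\frac{\widetilde\chi_{p,k}}{\chi_p}\ \xrightarrow{d}\ N(0,\gamma^2). \tag{4.5}$$

*If also $\ln c=o(\sqrt k)$, then $\ln(\widetilde\chi_{p,k}/\chi_p)$ may be replaced in (4.5) by $\widetilde\chi_{p,k}/\chi_p-1$.*

*Proof.* We have $\ln X_{n-k,n}-\ln U(t_k)=\gamma D_k+\Delta(t_k,D_k)$. Subtracting (4.1) from the logarithm of (4.2), and using (3.2), we obtain (4.3) with

$$|R_{p,k}|\le|\Delta(t_k,D_k)|+|R_k|+2\Lambda_k.$$

The right side does not depend on $p$. Its last two terms are $o(\delta_k)$ in $L^2$, by Propositions 3.1 and 2.2.

For the first term, take $k^-=k$ in Lemma 2.1. On $G_n$ we have $|D_k|\le k^{-1/4}$, so local uniformity in (1.2) gives $\Delta(t_k,D_k)=o(A(t_k))$ uniformly on $G_n$. By (3.4) and (2.5), $\Delta(t_k,D_k)$ is bounded in $L^4$. The complement of $G_n$ therefore contributes $O(k^{-3/2})$ to its second moment. This proves the bound on $R_{p,k}$.

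The variable $(P_k\ln c+B_k)/\sqrt{1+\ln^2c}$ is a linear combination of $P_k$ and $B_k$ whose coefficient vector has length one. Its second moment tends to one uniformly in $c$, and it is asymptotically standard normal along any sequence of values of $c$. Since $(1+\ln c)^2\le2(1+\ln^2c)$, (4.4) and (4.5) follow. Under the last assumption, $\ln(\widetilde\chi_{p,k}/\chi_p)=o_p(1)$, and $e^x-1\sim x$ completes the proof. □

In Hall's class, with $c\to\infty$ and $\ln c=o(\sqrt k)$, (4.5) is the limit law of Beirlant *et al.* (2008), obtained here without any assumption on auxiliary estimators.

### 4.3 Some general comments

**Remark 4.1.** For $\rho=0$ the correction can make the difference between consistency and inconsistency. Let $A(t)\sim\beta/\ln t$ with $\beta\ne0$, as for the log-gamma model, and let $p=n^{-\tau}$ with $\tau>1$. With $k=[\sqrt n]$, (4.4) shows that $\widetilde\chi_{p,k}/\chi_p\to1$ in probability.

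Now take any intermediate $k$, and put $z=\ln(1/p)/\ln t_k\ge\tau$. For the Weissman estimator (1.1), relations (2.6) and (4.1) give

$$\ln\frac{\widehat\chi_{p,k}}{\chi_p}=\beta(z-1-\ln z)(1+o_p(1))+\frac{\gamma P_k\ln c}{\sqrt k}+o_p(1).$$

Here $z-1-\ln z\ge\tau-1-\ln\tau>0$, and $P(\beta P_k>0)\to1/2$. So $\widehat\chi_{p,k}/\chi_p$ does not tend to one for any intermediate $k$. Replacing $H_k$ by the true $\gamma$ does not help either, since the log-error is then $-\beta\ln z\,(1+o(1))+o_p(1)$.

**Remark 4.2.** Our results are asymptotic statements for each fixed $F$. They do not conflict with minimax bounds over neighborhoods of a model, such as those of Hall and Welsh (1984) and Drees (1998). The remainders may decrease very slowly, and we make no claim about finite samples. In Hall's class with a third order condition, the results cited in section 1 describe the remainders of their estimators more finely than (3.2) does.

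## 5 Limits of bias reduction

The constructions below alter a model farther and farther out in the tail, each time after the estimator has settled. Delahaye and Germain-Bonne (1982) used a diagonal argument of this kind to show that no algorithm accelerates all logarithmically convergent sequences. Proposition 5.2 also uses a local perturbation in the manner of Hall and Welsh (1984).

We specify a model by $V(x)=\ln U(e^x)$, with $V(0)=0$. If two such functions agree on $[0,2\ln n]$, the two samples built from the same $E_1,\dots,E_n$ coincide with probability at least $1-1/n$.

### 5.1 A null second order parameter

Condition (2.2) cannot be dropped, even if $A$ is monotone and known up to a factor arbitrarily close to one.

**Proposition 5.1.** *Let $k=[\ln^2n]$. Let $T_n$ be any estimators such that $\sqrt k(T_n-\gamma)\xrightarrow{d}N(0,\gamma^2)$ for every model satisfying (1.2) with $\rho=0$ and $A(t)\sim1/\ln t$. For each $\eta>0$ there is a model satisfying (1.2) with $\rho=0$, $A$ decreasing and*

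$$1\le\liminf_{t\to\infty}A(t)\ln t\le\limsup_{t\to\infty}A(t)\ln t\le1+6\eta,$$

*for which $\sqrt k(T_n-\gamma)\xrightarrow{d}N(\eta,\gamma^2)$ along a subsequence.*

*Proof.* Let $\vartheta(v)=\min\{1,(3-v)_+\}$. We shall choose $x_i=\ln n_i$ with $x_1\ge4\eta$ and $x_{i+1}\ge(i+1)x_i$. For $0\le m\le\infty$, define the model $F_m$ by

$$V_m'(x)=1+\frac1{1+x}-\eta\sum_{i\le m}\frac{1-\vartheta(x/x_i)}{x_i}\ \ge\ \frac12.$$

Its tail index is $\gamma_m=1-\eta\sum_{i\le m}1/x_i$. For finite $m$ it satisfies (1.2) with $A(t)\sim1/\ln t$. We can thus choose $n_m$ inductively so that, under $F_{m-1}$ and at $n=n_m$, the law of $\sqrt k(T_n-\gamma_{m-1})$ is within Kolmogorov distance $1/m$ of $N(0,\gamma_{m-1}^2)$.

For the limiting model, $V_\infty'=\gamma_\infty+a$, where

$$a(x)=\frac1{1+x}+\eta\sum_i\frac{\vartheta(x/x_i)}{x_i}.$$

Only indices with $x_i>x/3$ contribute. Hence the sum is at most $6/x$, and $a'(x)=O(x^{-2})$ almost everywhere. It follows that $a(x+u)/a(x)\to1$ locally uniformly in $u$. So $F_\infty$ satisfies (1.2) with $\rho=0$ and the decreasing function $A(t)=a(\ln t)$, which obeys the stated bounds.

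Finally, $V_\infty=V_{m-1}$ on $[0,2\ln n_m]$, and $\sqrt k(\gamma_{m-1}-\gamma_\infty)\to\eta$ along $n=n_m$. This gives the asserted limit. □

### 5.2 The need for a common modulus

We say that estimators $T_{n,k}$ *correct the Hill estimator* at $F$ if, for every intermediate $k$,

$$T_{n,k}=H_k-b(t_k)+o_p\big(k^{-1/2}+|A(n/k)|\big). \tag{5.1}$$

This means that the leading bias disappears while the leading random term of $H_k$ is unchanged. It is stronger than a statement about the limit law. Each model with $\rho<0$ has a modulus of its own, by Proposition 2.1(b), whereas our estimator fixes one in advance. No estimator can avoid this.

**Proposition 5.2.** *Let $\Omega$ be a non-empty family of moduli. There are estimators satisfying (5.1) at every $F\in\bigcup_{\omega\in\Omega}\mathcal T(\omega)$ if and only if there is a modulus $\omega^*$ with $\omega=O(\omega^*)$ for every $\omega\in\Omega$. The condition remains necessary if (5.1) is required only for the models with prescribed values $\gamma>0$ and $\rho<0$.*

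*Proof.* For sufficiency, use (3.1) with a sequence $L_m$ chosen for $\omega^*$, and apply Proposition 2.2.

For necessity, put $r=-\rho>0$, $k=[n^{2r/(1+2r)}]$ and $x(n)=\ln t_k$. Then $\sqrt k\,e^{-rx(n)}\to1$ and $e^{(1+2r)x(n)}\sim n$. Let $\kappa(v)=(1-v^2)_+^2$. We shall choose $1=n_0<n_1<\dots$ so that

$$[x(n_d)-d,\ x(n_d)+d]\subset(2\ln n_{d-1},\ \ln n_d].$$

For $I\subset\{1,2,\dots\}$, define $F_I$ by

$$V_I'(x)=\gamma+e^{-rx+g_I(x)},\qquad g_I(x)=\sum_{d\in I}\kappa\Big(\frac{x-x(n_d)}d\Big).$$

The bumps have disjoint supports, and $|g_I'|\le2/d$ on the $d$-th support. So (1.2) holds with $A(t)=t^\rho e^{g_I(\ln t)}$.

Take $h(t)=r\ln t-g_I(\ln t)+\ln(1+r)$. By (2.3), $\psi'(y)=s'(x)/(r-g_I'(x))$ at $y=h(e^x)$, for large $x$. On the $d$-th support we have $y\le\bar y_d:=r\ln n_d+\ln(1+r)$. Together with (2.1), this shows that

$$F_I\in\mathcal T(\omega)\quad\text{if $I$ is finite, or if }\omega(\bar y_d)\ge1/d\text{ for all }d\in I. \tag{5.2}$$

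We now choose $n_d$. Consider the events

$$\mathcal E_n=\{(1+r)\sqrt k\,(H_k-T_{n,k})>2\}.$$

Suppose that $n_1,\dots,n_{d-1}$ are fixed, and let $I\subset\{1,\dots,d-1\}$. By (5.1) and (5.2), the statistic defining $\mathcal E_n$ tends to $1$ under $F_I$. So $P_{F_I}(\mathcal E_n)\to0$.

Let $\widetilde V$ be obtained from $V_I$ by adding to $g_I$ the bump $\kappa((x-x(n))/d)$, and put $\varepsilon=e^{-rx(n)}$. For fixed $d$, both $\widetilde V-V_I$ and $\widetilde V'-V_I'$ are uniformly $O(\varepsilon)$. Both derivatives are at least $\gamma$, and $V_I''$ is bounded. At a point $V_I(x)=\widetilde V(\tilde x)$ we thus have $x-\tilde x=O(\varepsilon)$, and the ratio of the two densities of $\ln X$ is

$$e^{x-\tilde x}\,V_I'(x)/\widetilde V'(\tilde x)=1+O(\varepsilon).$$

This ratio equals one for $x<x(n)-d$. The chi-square divergence is therefore $O(\varepsilon^2e^{-x(n)})=O(1/n)$, and the likelihood ratio of the samples is bounded in $L^2$. By the Cauchy–Schwarz inequality, the probability of $\mathcal E_n$ under $\widetilde V$ also tends to zero. As there are finitely many sets $I$, we can choose $n_d$ so that

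$$P_{F_{I\cup\{d\}}}(\mathcal E_{n_d})\le1/d\qquad\text{for all }I\subset\{1,\dots,d-1\}.$$

Now let $I$ be infinite and $d\in I$. The functions $V_I$ and $V_{I\cap[1,d]}$ agree on $[0,2\ln n_d]$, so $P_{F_I}(\mathcal E_{n_d})\le1/d+1/n_d$. If (5.1) held at $F_I$, the statistic defining $\mathcal E_{n_d}$ would tend in probability to $e^{\kappa(0)}=e>2$ along $d\in I$. Hence (5.1) fails at $F_I$ for every infinite $I$.

By (5.2), the set $\{d:\omega(\bar y_d)\ge1/d\}$ must then be finite for each $\omega\in\Omega$. Define $\omega^*(y)=\max\{1/d,\omega_0(y)\}$ on $[\bar y_d,\bar y_{d+1})$, and $\omega^*=1$ on $[0,\bar y_1)$. This is a modulus, and it eventually dominates each $\omega\in\Omega$. □

## References

[1] Beirlant, J., Figueiredo, F., Gomes, M. I. and Vandewalle, B. (2008). Improved reduced-bias tail index and quantile estimators. *J. Statist. Plann. Inference* **138**, 1851–1870.

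[2] Caeiro, F. and Gomes, M. I. (2008). Minimum-variance reduced-bias tail index and high quantile estimation. *REVSTAT* **6**, 1–20.

[3] Caeiro, F., Gomes, M. I. and Henriques-Rodrigues, L. (2009). Reduced-bias tail index estimators under a third-order framework. *Comm. Statist. Theory Methods* **38**, 1019–1040.

[4] Caeiro, F., Gomes, M. I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *REVSTAT* **3**, 113–136.

[5] Delahaye, J.-P. and Germain-Bonne, B. (1982). The set of logarithmically convergent sequences cannot be accelerated. *SIAM J. Numer. Anal.* **19**, 840–844.

[6] Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* **26**, 434–448.

[7] Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75**, 149–172.

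[8] Gomes, M. I., de Haan, L. and Henriques-Rodrigues, L. (2008). Tail index estimation for heavy-tailed models: accommodation of bias in weighted log-excesses. *J. Roy. Statist. Soc. B* **70**, 31–52.

[9] Gomes, M. I. and Martins, M. J. (2002). "Asymptotically unbiased" estimators of the tail index based on external estimation of the second order parameter. *Extremes* **5**, 5–31.

[10] Gomes, M. I. and Pestana, D. (2007). A sturdy reduced-bias extreme quantile (VaR) estimator. *J. Amer. Statist. Assoc.* **102**, 280–292.

[11] Haan, L. de and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

[12] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

[13] Hardy, G. H. (1924). *Orders of Infinity*, 2nd edition. Cambridge University Press.

[14] Henriques-Rodrigues, L., Caeiro, F. and Gomes, M. I. (2026). Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

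[15] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

[16] Matthys, G., Delafosse, E., Guillou, A. and Beirlant, J. (2004). Estimating catastrophic quantile levels for heavy-tailed distributions. *Insurance Math. Econom.* **34**, 517–537.

[17] Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *J. Amer. Statist. Assoc.* **73**, 812–815.

[18] Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
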